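# Limits of Product-Stability: The Final Sharpness on the Edge of Stability Is Not Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan (2026a) showed that gradient descent on $l(xy)$, started on the Edge of Stability near a product-stable minimum of a scalar loss, ends at sharpness $2/\eta-c\eta+o(\eta)$. The constant $c$ has a closed form and does not depend on the initialization. We determine how far this law extends to losses with several outputs. It survives when the top Hessian eigenvalue is simple. For a repeated eigenvalue, we show under explicit conditions that the possible constants are indexed by the local minima of a quartic form on a sphere. This has two consequences. For cross entropy with $K$ balanced classes, the constant is independent of a random initialization **if and only if $K\le7$ or $K=9$**. For every graph, there is a strongly convex, product-stable loss whose possible constants are exactly the sizes of the maximal independent sets. The largest and smallest constants, which give the best and worst convergence rates, are therefore NP-hard to approximate within $d^{1-\kappa}$ in dimension $d$, for every $\kappa>0$.

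## 1 Introduction

Gradient descent (GD) with learning rate $\eta$ is repelled by any minimum whose sharpness $\lambda$, the top Hessian eigenvalue, exceeds $2/\eta$. Neural networks nevertheless train with sharpness near this threshold, a regime called the *Edge of Stability* (EoS) (Cohen et al., 2021).

Minimal models suggest that EoS training erases the initialization. Different runs merge onto one bifurcation diagram and stop at nearly the same minimum (Zhu et al., 2023; Song & Yun, 2023). Gan (2026a, Theorem 5.2) gives a general form of this principle. If a scalar loss has positive *product-stability* $\alpha_l=3(l^{(3)})^2-l''l^{(4)}$ at its minimum, then GD on $l(xy)$ ends at
$$\lambda=\frac2\eta-\frac{3(l'')^4}{\alpha_l}\,\eta+O(\eta^{5/3}).\tag{1}$$
This covers binary cross entropy, and the same paper proposes a multivariate product-stability for larger models. Although the correction in (1) is small, it sets the leading order of the convergence time, because the error eventually contracts by the factor $\eta\lambda-1$ per step.

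In this work, we show that no law of the form (1) holds for all product-stable losses with several outputs, and we find what replaces it. Our contributions are:

- We bound the final sharpness from both sides by the extreme values of a quartic form. Each nondegenerate local minimum of the form gives its own law on an open set of initializations. Under a strict saddle condition, these laws cover almost every initialization.
- We find all possible constants for cross entropy with $K$ balanced classes. With ten classes, for instance, the final sharpness is $\frac2\eta-\frac3{20}\eta$ or $\frac2\eta-\frac9{70}\eta$ up to $O(\eta^3)$, each with positive probability.
- We show that the constants can form any finite set of positive integers, and that the largest and smallest are NP-hard to approximate.

## 2 Related Work

**Final sharpness.** Ahn et al. (2023) and Zhu et al. (2023) bound the distance from the limiting sharpness to $2/\eta$. Song & Yun (2023) locate it within $O(\eta^3)$ for a class of even losses, and Gan (2026a) proves (1). These results concern one output. Gan (2026b), MacDonald et al. (2025) and MacDonald & Vidal (2026) prove convergence near more general manifolds of minima, with oscillation along a single top direction.

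**Period-two orbits.** The scalar stability criterion is due to Chen & Bruna (2023). Mulayoff & Stich (2026) extend it to a simple top eigenvalue in any dimension. Closest to our setting, Litman (2026) shows that small period-two orbits branch along critical directions of a quartic form, which is a multiple of the one below. That work does not determine the final sharpness. We also use Litman's edge coupling, as a Lyapunov function in the manner of Marcus & Westervelt (1989).

**Quartic forms.** Two-cluster states with a threshold at one third are familiar from permutation-symmetric bifurcation theory (Golubitsky & Stewart, 2002). Our graph encoding is that of Motzkin & Straus (1965), with the regularization of Bomze (1997). Our contribution is to prove that these objects determine where GD stops.

## 3 Preliminaries

Let $l:\mathbb R^d\to\mathbb R$ be real analytic. We study a linear network with one hidden neuron and $d$ outputs:
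$$\mathcal L(x,y)=l(xy),\qquad x\in\mathbb R,\quad y\in\mathbb R^d.$$
Put $z=xy$, $g=\nabla l(z)$ and $\gamma=\eta x^2$. One step of GD on $\mathcal L$ is exactly
$$z'=\chi\,(z-\gamma g),\qquad \gamma'=\chi^2\gamma,\qquad \chi=1-\eta^2\langle g,z\rangle/\gamma.\tag{2}$$
Setting $\eta=0$ in (2) gives the *frozen dynamics*, which is GD on $l$ with learning rate $\gamma$.

**Assumption 3.1.** The loss has a local minimum $z_*$ with Hessian $H\succ0$. The eigenspace $E$ of the top eigenvalue $h$ of $H$ satisfies $\dim E=1$ or $z_*\perp E$.

We specify an initialization by $(z_0,\gamma_0)$, so that $x_0=\sqrt{\gamma_0/\eta}$ and $y_0=z_0/x_0$. Like Gan, we start in a region just above the threshold:
$$\mathcal R(\sigma,\tau)=\{(z_0,\gamma_0):\ |z_0-z_*|<\sigma,\ \ 2<h\gamma_0<2+\tau\}.$$
If a run converges, $\lambda$ denotes the sharpness of $\mathcal L$ at its limit. Its *normalized gap* $\Delta_\eta$ is defined by
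$$\lambda=\frac2\eta-\Delta_\eta\,\eta.$$

**Definition 3.2.** The *gap spectrum* $\operatorname{Gap}(l)$ is the set of numbers $c$ with the following property. For all $\sigma,\tau,\kappa>0$, the probability that $|\Delta_\eta-c|<\kappa$, under uniform initialization in $\mathcal R(\sigma,\tau)$, does not tend to zero as $\eta\to0$. The final sharpness is *universal* if $\operatorname{Gap}(l)$ is a single point.

In these terms, (1) says that every scalar product-stable minimum has universal final sharpness.

## 4 Final Sharpness on the Edge of Stability

**Definition 4.1.** Let $S$ be the unit sphere of $E$. For $v\in E$, set
$$\alpha(v)=3\big\langle\nabla^3l(z_*)[v]^2,\,H^{-1}\nabla^3l(z_*)[v]^2\big\rangle-\nabla^4l(z_*)[v]^4.$$
We call $z_*$ *product-stable* if $\alpha>0$ on $S$, and then put
$$\Gamma(v)=\frac{3h^3}{\alpha(v)},\qquad v\in S.$$
A critical point of $\alpha|_S$ is a *candidate direction* if its Hessian on $S$ is positive semidefinite. It is a *stable direction* if that Hessian is positive definite.

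**Intuition.** If $\dim E=1$, both points of $S$ are stable and $\alpha$ is the multivariate product-stability of Gan (2026a). For $d=1$, $\Gamma$ is the constant in (1). If $\dim E>1$, the oscillation can rotate within $E$. It turns toward directions where the nonlinear damping $\alpha$ is weaker, and it can be trapped in a local minimum.

### 4.1 Bounds and Their Attainment

**Theorem 4.2.** Let $z_*$ be product-stable and satisfy Assumption 3.1. There are $\rho,\sigma,\tau>0$ such that the following holds for every $\delta\in(0,\tau)$ and all sufficiently small $\eta$. From every initialization in $\mathcal R(\sigma,\tau)$ with $h\gamma_0\ge2+\delta$, GD converges to a point with $xy=z_*$. Moreover:

**(a)** Outside a null set of these initializations,
$$\min_S\Gamma-O(\eta^2)\le\Delta_\eta\le\max_S\Gamma+O(\eta^2).$$

**(b)** If $z_0\ne z_*$ and $\big|\frac{z_0-z_*}{|z_0-z_*|}-v\big|<\rho$ for a stable direction $v$, then
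$$\lambda=\frac2\eta-\Gamma(v)\,\eta+O(\eta^3).\tag{3}$$

The implied constants depend only on $l$ and $\delta$. In both cases,
$$\lim_{t\to\infty}\big(\mathcal L(x_t,y_t)-l(z_*)\big)^{1/t}=(1-\Delta_\eta\eta^2)^2.\tag{4}$$

In particular,
$$\{\Gamma(v):v\text{ stable}\}\subseteq\operatorname{Gap}(l)\subseteq[\min_S\Gamma,\ \max_S\Gamma].\tag{5}$$
The final sharpness is universal whenever $\alpha$ is constant on $S$. This includes every simple top eigenvalue.

### 4.2 Almost Every Initialization

**Theorem 4.3.** Suppose in addition that every candidate direction is stable. There are $\sigma,\tau>0$ such that, for almost every initialization in $\mathcal R(\sigma,\tau)$, equation (3) holds as $\eta\to0$ for some stable direction $v$. Hence
$$\operatorname{Gap}(l)=\{\Gamma(v):v\text{ stable}\}.$$

Here both $v$ and the implied constant may depend on the initialization. Section 5 outlines the argument, and Appendices A and B give the proofs.

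## 5 Training Dynamics

Normalize $h=1$. On an attracting invariant manifold, a run has a squared amplitude $r$, a direction $v\in S$, and a distance $u\approx\gamma-2$ above the threshold. To leading order,
$$r'-r=2r\Big(u-\frac{\alpha(v)}3r\Big),\qquad v'-v=-\frac r{12}\operatorname{grad}_S\alpha(v),\qquad u'-u=-2\eta^2r.$$
The run has three phases.

- **Phase I: choosing a branch.** While $u$ is nearly constant, the iterates approach a period-two orbit. Almost every run avoids the unstable orbits, so it arrives near a candidate direction.
- **Phase II: staying on the branch.** The variable $u$ falls to zero. A stable direction attracts at a rate proportional to $r$, and every error in the equation for $v$ also carries a factor $r$. The choice made in Phase I therefore survives as the oscillation fades.
- **Phase III: convergence.** With $a=\alpha(v)/3$, the quantity $ar-u-\eta^2/a$ has been contracting by a factor $1-2ar$ at each step. As $r\to0$, this leaves $u\approx-3\eta^2/\alpha(v)$.

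A run thus forgets its initial amplitude and sharpness, but it remembers its branch.

## 6 Discussion

We now compute gap spectra. The proofs are in Appendix C.

### 6.1 Multiclass Cross Entropy

For a probability vector $q\in\mathbb R^K$ with positive entries and $K\ge2$, let
$$\mathrm{CE}_q(z)=\log\sum_ie^{z_i}-\langle q,z\rangle.$$
The component of $y$ along the all-ones vector never moves and does not affect the loss. We therefore work on the hyperplane $\sum_iz_i=0$.

**Theorem 6.1.** The minimum of $\mathrm{CE}_q$ is product-stable and satisfies Assumption 3.1. Let $k$ be the number of classes attaining $q_{\max}=\max_iq_i$. If $k\le3$, the final sharpness is universal. If $k\ge4$, then
$$\operatorname{Gap}(\mathrm{CE}_q)\supseteq\left\{\frac{3q_{\max}^2\,k\,m(k-m)}{2\big(k^2-3m(k-m)\big)}\ :\ m\in\mathbb Z,\ \ \frac k3<m\le\frac k2\right\}.$$
If $3\nmid k$ or $q$ is uniform, this is an equality and the conclusion of Theorem 4.3 holds.

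In particular, for $K$ balanced classes the final sharpness is universal if and only if $K\le7$ or $K=9$.

The tied classes split into groups of sizes $m$ and $k-m$, whose logits oscillate in opposite phase. A split is stable when each group contains more than a third of the tied classes. Eight is the first size that allows two such splits, $4+4$ and $3+5$. Nine allows only $4+5$.

### 6.2 Strongly Convex Losses

For a graph $G$ on $\{1,\dots,d\}$, define
$$l_G(z)=\frac12|z|^2-\frac18Q_G(z)+\frac12|z|^6,\qquad Q_G(z)=\sum_iz_i^4+4\sum_{\{i,j\}\text{ edge}}z_i^2z_j^2.$$

**Theorem 6.2.** The loss $l_G$ is $\frac14$-strongly convex, its minimum is product-stable, and
$$\operatorname{Gap}(l_G)=\{|I|:\ I\text{ is a maximal independent set of }G\}.$$
Every nonempty finite set of positive integers is therefore a gap spectrum. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\max\operatorname{Gap}(l_G)$, or $\min\operatorname{Gap}(l_G)$, within $d^{1-\kappa}$ for any fixed $\kappa>0$.

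For a star, the spectrum is $\{1,d-1\}$. By (4), two open sets of initializations then have asymptotic convergence times whose ratio tends to $d-1$.

### 6.3 Logistic Regression

Hardness also arises from binary cross entropy alone. With the soft label $\frac12$, this loss is $\mathrm{BCE}_{1/2}(t)=\log(2\cosh(t/2))$. Given positive integers $b_1,\dots,b_n$, consider
$$l_b(z)=\sum_{j=1}^n\mathrm{BCE}_{1/2}(z_j)\qquad\text{on the hyperplane }\langle b,z\rangle=0.$$
In orthonormal coordinates, this is logistic regression with whitened features.

**Proposition 6.3.** We have $3n/8\in\operatorname{Gap}(l_b)$ if and only if $b_1,\dots,b_n$ can be split into two parts of equal sum. Deciding this membership is therefore NP-complete.

## 7 Conclusion

Under Assumption 3.1, product-stability guarantees convergence to sharpness $2/\eta-\Theta(\eta)$ for any number of outputs. Two further features of the scalar theory fail: the constant can depend on the initialization, and its possible values can be hard to compute. The first failure already occurs for cross entropy with eight balanced classes.

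Our analysis is local, and the examples use exact eigenvalue ties, as produced by balanced classes or whitened features. We have not treated the crossover for near ties, or a repeated eigenvalue with $z_*\not\perp E$. For nonuniform targets with $k=6,9,12,\dots$, we also leave open whether the borderline split $m=k/3$ contributes to the spectrum.

## Appendix A: Proofs of the Reduction

### A.1 Preliminaries

Replacing $(l,\eta)$ by $(l/h,h\eta)$ preserves the iterates and divides $\lambda$ and $\alpha$ by $h$. We therefore take $h=1$ in Appendices A and B. Write $\epsilon=\eta^2$, and let $P$ be the orthogonal projection onto $E$. Constants in this appendix depend only on $l$.

Let $l^*$ be the local Legendre transform of $l$, so that $z=\nabla l^*(g)$ near $z_*$.

**Lemma A.1.** For $v\in E$, we have $\alpha(v)=\nabla^4l^*(0)[v]^4$. Without the normalization, the right side is multiplied by $h^4$.

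*Proof.* Put $z(s)=\nabla l^*(sv)$ and differentiate $\nabla l(z(s))=sv$ three times at $s=0$. This gives
$$\dot z=v/h,\qquad \ddot z=-H^{-1}\nabla^3l[\dot z]^2,\qquad H\dddot z=-3\nabla^3l[\dot z,\ddot z]-\nabla^4l[\dot z]^3.$$
Pair the last identity with $v/h$ and use $\langle v,\dddot z\rangle=\nabla^4l^*(0)[v]^4$. ∎

We use this formula to extend $\alpha$ to $\mathbb R^d$.

### A.2 Standard Tools

We need the center manifold theorem in the following form (Iooss, 1979, Chapter V). Let $T(\xi,s)=(A\xi,Bs)+R(\xi,s)$ be smooth near $0$, with $A$ orthogonal, $\|B\|<1$, $R(0)=0$ and $DR(0)=0$. Multiplying $R$ by a suitable bump function, equal to $1$ near $0$, makes its Lipschitz constant $L$ as small as desired. The modified map has a globally invariant graph $s=\psi(\xi)$, where $\psi$ is $1$-Lipschitz, has any prescribed finite smoothness, and satisfies $\psi(0)=0$ and $D\psi(0)=0$.

**Lemma A.2.** There is $\theta<1$ such that every orbit $(\xi_t,s_t)$ of the modified map stays within $C\theta^t|s_0-\psi(\xi_0)|$ of some orbit on the graph. All fixed points lie on the graph.

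*Proof.* Let $\hat T$ be the induced map on $\xi$. Put $\theta=(1+\|B\|)/2$ and $d_t=|s_t-\psi(\xi_t)|$. Comparing the images of $(\xi_t,s_t)$ and $(\xi_t,\psi(\xi_t))$ gives, for small $L$,
$$|\xi_{t+1}-\hat T\xi_t|\le Ld_t,\qquad d_{t+1}\le(\|B\|+2L)d_t\le\theta d_t.$$
The second bound proves the claim about fixed points. The map $\hat T$ is a small Lipschitz perturbation of an isometry, so it is invertible with $\operatorname{Lip}(\hat T^{-1})\le\theta^{-1/2}$. Thus $\hat\xi_t=\lim_n\hat T^{-n}\xi_{t+n}$ exists and is an orbit of $\hat T$. It satisfies
$$|\hat\xi_t-\xi_t|\le\sum_{n\ge0}\theta^{-(n+1)/2}Ld_{t+n}\le C\theta^td_0.\qquad∎$$

The next lemma is the usual saddle-avoidance argument (cf. Lee et al., 2016).

**Lemma A.3.** Let $F$ be analytic on a connected open set $U$, with $\det DF\not\equiv0$. Only a null set of points have orbits in $U$ that converge to a fixed point in $U$ where $DF$ has an eigenvalue of modulus greater than $1$.

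*Proof.* Near such a fixed point, in an adapted norm, the difference of two orbits grows geometrically once its unstable component dominates. The points whose orbits remain nearby therefore lie on a Lipschitz graph over the center-stable subspace, which is null. Countably many such neighborhoods cover all these fixed points. Finally, $F$ is a local diffeomorphism outside a closed null set, so preimages of null sets are null. ∎

**Lemma A.4** (Absil et al., 2005, Theorem 3.2). Let $f$ be real analytic and $(\xi_n)$ bounded. Suppose that, for some $c>0$,
$$f(\xi_{n+1})-f(\xi_n)\ge c\,|\nabla f(\xi_n)|\,|\xi_{n+1}-\xi_n|,$$
and that $f(\xi_{n+1})=f(\xi_n)$ implies $\xi_{n+1}=\xi_n$. Then $(\xi_n)$ converges.

### A.3 The Normal Form

Regard (2) as an analytic map of $(z,\gamma,\epsilon)$ that fixes $\epsilon$.

**Lemma A.5.** Near $(z_*,2,0)$, this map has a locally invariant manifold with coordinates $(w,u,\epsilon)\in E\times\mathbb R\times\mathbb R$ and the following properties.

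1. We have $|g|\asymp|w|$. At the origin, $\partial z/\partial w$ is the inclusion of $E$. If $\epsilon=0$, then $u=\gamma-2$. If $w=0$ and $\epsilon>0$, the point is a minimum of sharpness $(2+u)/\eta$.
2. With $e=|w|^2+|u|+|\epsilon|$,
$$w'=-(1+u)w+\tfrac1{12}P\nabla\alpha(w)+O(|w|^3e),\qquad u'=u-2\epsilon|w|^2(1+O(e)).\tag{6}$$
3. For small $\sigma,\tau$ and $\epsilon\ge0$, each run from $\mathcal R(\sigma,\tau)$ has a *shadow orbit* on the manifold, starting at
$$u_0=\gamma_0-2+O(\epsilon),\qquad w_0=z_0-z_*+O\big(\operatorname{dist}(z_0-z_*,E)+(\sigma+\tau+\epsilon)|z_0-z_*|\big).$$
If the shadow stays in a small fixed neighborhood of the origin, its distance from the run is $O(\theta^t)$.

*Proof.* **Coordinates.** Let $D=\eta(x^2-|y|^2)=\gamma-\epsilon|z|^2/\gamma$. Expanding one GD step gives
$$D'=D-\epsilon\big(\gamma|g|^2-\epsilon\langle g,z\rangle^2/\gamma\big).$$
At a minimum, $\nabla^2\mathcal L=J^\top HJ$ with $J=[\,y\ \ xI\,]$. The nonzero eigenvalues of $\eta\nabla^2\mathcal L$ are therefore those of $\Sigma H$, where
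$$\Sigma=\eta JJ^\top=\gamma I+\epsilon z_*z_*^\top/\gamma.$$
The matrix $\Sigma H$ has only one eigenvalue $\Lambda$ near $2$, and $\Lambda$ is semisimple and analytic. Indeed, it is simple if $\dim E=1$, and it equals $\gamma$ with eigenspace $E$ if $z_*\perp E$.

Let $\Lambda(D,\epsilon)$ be this eigenvalue at the minimum with the given value of $D$, and put $u=\Lambda(D,\epsilon)-2$. Since $\Lambda(D,0)=D$, the variables $(g,u,\epsilon)$ are analytic local coordinates. In them,
$$g'=(I-H\Sigma)g+O(|g|^2),\qquad u'=u-\epsilon F(g,u,\epsilon).$$
Here $\Sigma$ is evaluated at the minimum $(0,u,\epsilon)$, and $F$ is analytic with $F=O(|g|^2)$ and $F(g,0,0)=2|g|^2$.

**The manifold.** At the origin, the Jacobian is $-I$ on $E$, the identity on $(u,\epsilon)$, and a strict contraction on $E^\perp$. We obtain a center manifold $g=p+\psi(p,u,\epsilon)$ with $p\in E$, which we take to be $C^{20}$. It contains all nearby minima, so $\psi(0,u,\epsilon)=0$.

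The graph of $\partial_p\psi(0,u,\epsilon)$ is invariant under $I-H\Sigma$, and the restriction has its spectrum near $-1$. By semisimplicity, the restriction is $-\mu I$ with $\mu=1+u$. Hence $p'=-\mu p+O(|p|^2)$.

**The cubic term.** At $u=\epsilon=0$, the update is $\nabla l^*(g')=\nabla l^*(g)-2g$. Expand
$$\nabla l^*(g)=z_*+H^{-1}g+Z_2(g)+\tfrac1{24}\nabla\alpha(g)+O(|g|^4),$$
where $Z_2$ is quadratic. Since $p'=-p+O(|p|^2)$, any quadratic expression has the same value at $p$ and $p'$ up to $O(|p|^3)$. The $E^\perp$ component of the update thus gives $\psi(p,0,0)=O(|p|^3)$, and the $E$ component gives $p'=-p+O(|p|^3)$. It follows that $Z_2(g')=Z_2(g)+O(|p|^4)$, and then
$$p'=-p+\tfrac1{12}P\nabla\alpha(p)+O(|p|^4).$$

**Removing the other terms.** We make three successive changes of variables, with coefficients depending on $(u,\epsilon)$.

- If $Q_2$ is the quadratic term of $p'$, replace $p$ by $p-Q_2(p)/(\mu+\mu^2)$.
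- If $\epsilon Q_3$ is then the cubic term of $u'$, replace $u$ by $u+\epsilon Q_3(p)/(1+\mu^3)$.
- If $Q_4$ is then the quartic term of $p'$, replace $p$ by $w=p-Q_4(p)/(\mu+\mu^4)$.

Because $Q_j(-\mu p)=(-\mu)^jQ_j(p)$, each change removes the named term, and none restores a term removed earlier. The result is
$$w'=-(1+u)w+N_{u,\epsilon}(w)+O(|w|^5),\qquad u'=u-\epsilon\big(M_{u,\epsilon}(w)+O(|w|^4)\big).$$
Here $N$ is cubic, $M$ is quadratic, and their coefficients are $C^1$. Since $Q_2$ vanishes at $u=\epsilon=0$, we have $N_{0,0}=\frac1{12}P\nabla\alpha$ and $M_{0,0}(w)=2|w|^2$. This proves parts 1 and 2.

**Shadowing.** Apply Lemma A.2 in the coordinates $(g,u,\epsilon)$. The estimate for $w_0$ follows from
$$g_0=H(z_0-z_*)+O(|z_0-z_*|^2),\qquad |\psi|\le C|p|(|p|+|u|+\epsilon).$$
Even after the cutoff, the increment of $u$ is $\epsilon$ times a Lipschitz function. The increments along the run and its shadow thus differ by $O(\epsilon\theta^t)$. The two $u$-coordinates approach each other, so their initial values differ by $O(\epsilon)$. Finally, if the shadow stays near the origin and $\sigma$ is small, both orbits remain where the bump function equals $1$. They are then orbits of (2). ∎

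## Appendix B: Analysis of Training Dynamics

For an orbit of (6) with $w_0\ne0$, put
$$r_t=|w_t|^2,\qquad v_t=(-1)^tw_t/|w_t|,\qquad a_t=\alpha(v_t)/3.$$
Let $a_-$ and $a_+$ be the minimum and maximum of $\alpha/3$ on $S$. Since $\langle w,\nabla\alpha(w)\rangle=4\alpha(w)$, equation (6) gives
$$r_{t+1}=r_t+2r_t\big[(1+u_t/2)u_t-(a_t+O(e_t))r_t\big],\tag{7}$$
$$v_{t+1}=v_t-\tfrac{r_t}{12}\operatorname{grad}_S\alpha(v_t)+O(r_te_t),\tag{8}$$
$$u_{t+1}=u_t-2\epsilon r_t(1+O(e_t)).\tag{9}$$
The constants in these three equations depend only on $l$.

### B.1 Boundedness

**Lemma B.1.** Let $\tau_1$ be small and $0<\delta_1\le\tau_1$. Suppose that $0<r_0\le\tau_1$ and $\delta_1\le u_0\le\tau_1$. For all small $\epsilon\ge0$, we have $e_t\le C_0\tau_1$ for all $t$, where $C_0$ depends only on $l$.

If $\epsilon>0$, then $\Theta_t=\sum_{s\ge t}r_s$ is finite and $u_t\downarrow u_\infty\le0$. Moreover, $\omega_t=\epsilon(1+\Theta_t)$ satisfies
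$$e_t\le C\omega_t,\qquad \omega_0\ge\delta_1/4,$$
where $C$ may also depend on $\delta_1$.

*Proof.* In a small fixed neighborhood, $\kappa_t=1+u_t/2$ lies in $[\frac12,2]$. There (7) and (9) give
$$r_{t+1}-r_t\le2\kappa_tr_t\big(u_t-\tfrac{a_-}2r_t\big),\qquad \tfrac12r_t\le r_{t+1}\le2r_t,\qquad \epsilon r_t\le u_t-u_{t+1}\le4\epsilon r_t.$$
Put $b=\min\{a_-/2,\delta_1/\tau_1\}$ and $W_t=br_t-u_t-4\epsilon/b$. Then $W_0\le0$ and
$$W_{t+1}\le W_t-2b\kappa_tr_t(W_t+4\epsilon/b)+4\epsilon r_t\le(1-2b\kappa_tr_t)W_t.$$
Thus $W_t\le0$, which gives $-4\epsilon/b\le u_t\le\tau_1$. Also, $r_t$ decreases whenever $r_t>2\tau_1/a_-$, so $r_t\le\max\{1,4/a_-\}\tau_1$. By induction, the orbit never leaves the neighborhood. This proves the first claim.

Now let $\epsilon>0$. Summing the bounds on $u_t-u_{t+1}$ gives
$$\epsilon\Theta_t\le u_t-u_\infty\le4\epsilon\Theta_t.$$
In particular, $r_t\to0$. If $u_\infty>0$, then (7) would eventually make the positive sequence $r_t$ increasing, which is impossible. Hence $-4\epsilon/b\le u_\infty\le0$. The last two claims follow from these bounds and $W_t\le0$. ∎

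The next lemma shows that errors made early in training are forgotten.

**Lemma B.2.** In the setting of Lemma B.1, let $\epsilon>0$ and $j\in\{1,2\}$. Suppose that $X_0\le C$ and
$$X_{t+1}\le(1-cr_t)X_t+Cr_t\omega_t^j,$$
where $c>0$ and $cr_t\le1$. Then $X_t\le C'\omega_t^j$, with $C'$ independent of $t$ and $\epsilon$.

*Proof.* Iterating gives
$$X_t\le C\exp(-c(\Theta_0-\Theta_t))+C\sum_{s<t}r_s\omega_s^j\exp(-c(\Theta_{s+1}-\Theta_t)).$$
For $s\le t$, we have $\omega_s\le\omega_t(1+\Theta_s-\Theta_t)$. Taking $s=0$ shows that the first term is $O((\omega_t/\omega_0)^j)=O(\omega_t^j)$. Since $\Theta_s-\Theta_{s+1}=r_s\le1$, the sum is at most a constant times $\omega_t^j\int_0^\infty(2+x)^j\exp(-cx)\,dx$. ∎

### B.2 Phase I

For $\gamma=2+u$ with $u>0$, define near $g=0$
$$\Psi(g)=l^*(g)+l^*(-g)-\tfrac\gamma2|g|^2.$$
Call $g$ *admissible* if it lies in a small fixed ball around $0$ and satisfies $\nabla\Psi(g)=0$ and $\nabla^2\Psi(g)\succeq0$.

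**Lemma B.3.** For small $\sigma,\tau$ and almost every initialization in $\mathcal R(\sigma,\tau)$, the frozen iterates $z_{2n}$ converge to $\nabla l^*(g)$ for an admissible $g$.

*Proof.* **Convergence.** By Lemmas A.5 and B.1 with $\epsilon=0$, it suffices to prove convergence for the shadow. It is either constant or a frozen orbit that stays near $z_*$ on the invariant manifold. Consider the edge coupling of Litman (2026), rescaled as
$$\mathcal E(z,z')=\gamma l(z)+\gamma l(z')-\tfrac12|z-z'|^2.$$
With $\zeta_t=z_{t+2}-z_t$, we have $\nabla\mathcal E(z_t,z_{t+1})=(0,-\zeta_t)$.

By Lemma A.5(1), the chord $\zeta_t$ makes a small angle with $E$. The matrix $\gamma\nabla^2l-I$ is close to $2H-I$, which is the identity on $E$. The symmetry of $\mathcal E$ and Taylor's theorem in its first argument therefore give
$$\mathcal E(z_{t+1},z_{t+2})-\mathcal E(z_t,z_{t+1})\ge\tfrac14|\zeta_t|^2.$$
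For $\xi_n=(z_{2n},z_{2n+1})$, it follows that
$$\mathcal E(\xi_{n+1})-\mathcal E(\xi_n)\ge\tfrac14|\xi_{n+1}-\xi_n|^2,\qquad |\nabla\mathcal E(\xi_n)|\le|\xi_{n+1}-\xi_n|.$$
By Lemma A.4, $\xi_n$ converges to a pair $(z_+,z_-)$ that the frozen map swaps. Thus $g=\nabla l(z_+)=-\nabla l(z_-)$ and $z_+-z_-=\gamma g$. This says that $\nabla\Psi(g)=0$.

**Stability.** Put $H_\pm=\nabla^2l(z_\pm)$, so that $\nabla^2\Psi(g)=H_+^{-1}+H_-^{-1}-\gamma I$. Suppose this matrix has a negative eigenvalue, and consider
$$N(\nu)=\begin{pmatrix}\gamma H_+-I&-\nu I\\-\nu I&\gamma H_--I\end{pmatrix}.$$
We have $N(1)=M-VV^\top$ with $M=\operatorname{diag}(\gamma H_+,\gamma H_-)$ and $V^\top=[\,I\ \ I\,]$. The eigenvalues of $M^{-1/2}N(1)M^{-1/2}$ are $1$, repeated $d$ times, and those of
$$I-V^\top M^{-1}V=-\nabla^2\Psi(g)/\gamma.$$
So $N(1)$ has at least $d+1$ positive eigenvalues. For large $\nu$, the matrix $N(\nu)$ has exactly $d$. Hence $N(\nu)$ is singular for some $\nu>1$.

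A kernel vector shows that $\nu^2$ is an eigenvalue of $(I-\gamma H_-)(I-\gamma H_+)$, the Jacobian of the two-step map at $z_+$. For all but finitely many $\gamma$, we have $\det(I-\gamma H)\ne0$, so Lemma A.3 applies to the two-step map. By Fubini's theorem, these limits arise from a null set of initializations. ∎

**Lemma B.4.** For small $u>0$, admissible points satisfy $|g|^2\asymp u$. Every limit of $g/|g|$ along admissible points with $u\downarrow0$ is a candidate direction.

*Proof.* We have
$$\Psi(g)=\Psi(0)+\langle g,(H^{-1}-I)g\rangle-\tfrac u2|g|^2+\tfrac1{12}\alpha(g)+O(|g|^6).$$
The origin is not admissible, since its Hessian is $-uI$ on $E$. The $E^\perp$ component of $\nabla\Psi(g)=0$ gives $g-Pg=O(|g|^3)$. The $E$ component gives
$$uPg=\tfrac1{12}P\nabla\alpha(Pg)+O(|g|^5).$$
Pairing with $Pg$ yields $u/|g|^2=\frac13\alpha(Pg/|Pg|)+O(|g|^2)$, which proves the first claim.

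Any limit direction $v$ thus lies in $S$ and satisfies $P\nabla\alpha(v)=4\alpha(v)v$, so it is critical. Restrict $\nabla^2\Psi(g)\succeq0$ to $E$, divide by $|g|^2$, and pass to the limit. This gives $\nabla^2\alpha(v)-4\alpha(v)I\succeq0$ on $E$. On the tangent space of $S$, that form is the Hessian of $\alpha|_S$. ∎

### B.3 Phase II

Stable directions are isolated points of a real algebraic set, so there are finitely many.

**Lemma B.5.** There is $\rho_1>0$, depending only on $l$, such that the following holds for small $\tau_1$. In Lemma B.1 with $\epsilon>0$, if $|v_0-v|\le\rho_1$ for a stable direction $v$, then $|v_t-v|\le C\omega_t$ for all $t$.

*Proof.* For $\tilde v\in S$ within a small distance $\rho_1$ of $v$,
$$\langle\operatorname{grad}_S\alpha(\tilde v),\tilde v-v\rangle\ge c|\tilde v-v|^2,\qquad |\operatorname{grad}_S\alpha(\tilde v)|\le C|\tilde v-v|.$$
While $v_t$ lies in this ball, (8) gives
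$$|v_{t+1}-v|\le(1-c_1r_t)|v_t-v|+C_1r_te_t,$$
with $c_1$ and $C_1$ depending only on $l$. Choose $\tau_1$ so that $C_1C_0\tau_1\le c_1\rho_1$. The orbit then never leaves the ball, and Lemma B.2 applies with $j=1$. ∎

### B.4 Phase III

**Lemma B.6.** In Lemma B.1 with $\epsilon>0$,
$$\epsilon/a_+-O(\epsilon^2)\le-u_\infty\le\epsilon/a_-+O(\epsilon^2).$$
Under the hypothesis of Lemma B.5, $-u_\infty=3\epsilon/\alpha(v)+O(\epsilon^2)$.

*Proof.* For $a\in[a_-,a_+]$, put $Y_t=ar_t-u_t-\epsilon/a$. Equations (7) and (9), with $e_t\le C\omega_t$, give
$$Y_{t+1}=(1-2ar_t)Y_t+2a(a-a_t)r_t^2+O(r_t\omega_t^2).$$
We apply Lemma B.2 with $j=2$ in three cases.

- For $a=a_-$, the middle term is nonpositive, so $Y_t\le C\omega_t^2$.
- For $a=a_+$, it is nonnegative, so $-Y_t\le C\omega_t^2$.
- For $a=\alpha(v)/3$, Lemma B.5 makes it $O(r_t\omega_t^2)$, so $|Y_t|\le C\omega_t^2$.

As $t\to\infty$, we have $Y_t\to-u_\infty-\epsilon/a$ and $\omega_t\to\epsilon$. The claims follow. ∎

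### B.5 Proof of Theorem 4.2

Take $\tau_1=C(\sigma^2+\tau)$ and $\delta_1=\delta/2$. By Lemma A.5(3), the shadow either has $w_0=0$ or satisfies the hypotheses of Lemma B.1. In both cases it stays near the origin and converges to a minimum. The run has the same limit in $(z,\gamma)$. Since $x'=\chi x$ with $\chi>0$, the pair $(x_t,y_t)$ converges too.

If $w_0=0$, the limit has $\eta\lambda=2+u_0>2$. At a minimum, the Jacobian of (2) is block triangular, with blocks $I-\Sigma H$ and $1$. It has the eigenvalue $1-\eta\lambda<-1$ at this limit, and it is invertible at minima with large $\gamma$. Lemma A.3 on $\{\gamma>0\}$ shows that these initializations form a null set.

If $w_0\ne0$, then $\Delta_\eta=-u_\infty/\epsilon$, and Lemma B.6 proves (a).

In case (b), Lemma A.5(3) gives
$$w_0=|z_0-z_*|\big(v+O(\rho+\sigma+\tau+\epsilon)\big).$$
For small $\rho,\sigma,\tau$, it follows that $w_0\ne0$ and $|v_0-v|\le\rho_1$. Lemma B.6 then gives (3).

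Finally, $r_{t+1}/r_t\to(1+u_\infty)^2$ by (7), and $1+u_\infty>\theta$ for small $\eta$. The shadowing error is therefore negligible compared with $|w_t|$. Since $l(z)-l(z_*)\asymp|g|^2$, equation (4) follows. ∎

### B.6 Proof of Theorem 4.3

We use only the following consequence of the hypothesis and Lemma B.4:

> $(\ast)$ Every limit of $g/|g|$ along admissible points with $u\downarrow0$ is a stable direction.

Fix $\rho,\sigma,\tau$ small enough for Theorem 4.2 and Lemma B.3. Recall that $\nabla l^*(g)=z_*+H^{-1}g+O(|g|^2)$. By $(\ast)$, Lemma B.4 and compactness, we can decrease $\tau$ so that, for every admissible $g$ with $0<u<\tau$, the point $\nabla l^*(g)$ lies in one of the open sets
$$\mathcal C_v=\Big\{z:\ 0<|z-z_*|<\sigma,\ \ \Big|\tfrac{z-z_*}{|z-z_*|}-v\Big|<\rho\Big\},\qquad v\text{ stable}.$$
By Lemma B.3, almost every frozen orbit lies in some $\mathcal C_v$ at a finite time $T$.

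Fix such an initialization and put $\delta=(\gamma_0-2)/2$. The $T$-th iterate of (2) is continuous in $\epsilon$. For all small $\eta$, we therefore have $z_T\in\mathcal C_v$ and $2+\delta\le\gamma_T<2+\tau$. Apply Theorem 4.2(b) from time $T$. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 6.1

**The top eigenspace.** The Hessian is $H=\operatorname{diag}(q)-qq^\top$. If $k\ge2$, the identity $\langle v,Hv\rangle=\sum_iq_iv_i^2-\langle q,v\rangle^2$ shows that $h=q_{\max}$. It also shows that $E$ consists of the sum-zero vectors supported on the $k$ tied classes. The minimizer $z_*$ is constant on those classes, so $z_*\perp E$.

If $k=1$, order the classes so that $q_1>q_2\ge\cdots$. The test vector $(q_2,-q_1,0,\dots,0)$ shows that $h>q_2$. If $\dim E\ge2$, then $E$ contains a nonzero $v\perp q$, and $\operatorname{diag}(q)v=hv$. Such a vector is supported on the first class, which contradicts $v\perp q$. So $\dim E=1$, and Assumption 3.1 holds in all cases.

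**Product-stability.** The conjugate is $l^*(g)=\sum_i(q_i+g_i)\log(q_i+g_i)$. By Lemma A.1,
$$\alpha(v)=2h^4\sum_iv_i^4/q_i^3>0.$$
For $k\ge2$, this gives $\Gamma(v)=3q_{\max}^2/(2\kappa(v))$, where $\kappa(v)=\sum_iv_i^4$. For $k=2,3$, we have $\kappa\equiv\frac12$ on $S$. This proves universality for $k\le3$.

**Candidate directions.** Let $k\ge4$. At a critical point $v$, the $k$ coordinates are roots of one cubic $\pi(s)=s^3-\kappa(v)s-c$. The Hessian of $\kappa|_S$ is four times the form
$$\mathcal H(\xi)=\sum_i\pi'(v_i)\xi_i^2.$$
As a form on $E$, $\mathcal H$ has $v$ as an eigenvector with eigenvalue $2\kappa(v)>0$. We may therefore test its sign on all sum-zero vectors $\xi$.

Suppose that $v$ takes three values $s_1<s_2<s_3$, with multiplicities $m_1,m_2,m_3$. Then $\pi'(s_2)<0<\pi'(s_1),\pi'(s_3)$, and $\sum_j1/\pi'(s_j)=0$.

- If $m_2\ge2$, the difference of two coordinate vectors in the middle group makes $\mathcal H$ negative.
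- If $m_2=1$, then $m_1\ge2$ or $m_3\ge2$. Set $\xi_i=1/(m_j\pi'(s_j))$ on group $j$. This vector sums to zero, and
$$\mathcal H(\xi)=\sum_j\frac1{m_j\pi'(s_j)}<\sum_j\frac1{\pi'(s_j)}=0.$$

A candidate therefore takes exactly two values. Up to sign and scale, it equals $k-m$ on $m$ coordinates and $-m$ on the others, where $1\le m\le k/2$. Every such vector is critical, and after normalization
$$\kappa(v)=\frac{k^2-3m(k-m)}{k\,m(k-m)}.$$
In the unnormalized scale, the third root of $\pi$ is $2m-k$. Hence
$$\pi'(k-m)=k(2k-3m)>0,\qquad \pi'(-m)=k(3m-k).$$
The direction is stable if $3m>k$. Since $k-m\ge2$, it is not a candidate if $3m<k$. Now (5) gives the stated inclusion, and Theorem 4.3 gives equality when $3\nmid k$.

**The borderline split.** Let $q$ be uniform, with $3\mid K$ and $K\ge6$. To verify $(\ast)$, we must exclude limit directions with $m=K/3$. We use the unnormalized loss, which does not affect admissibility. Put
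$$a=Kg,\qquad \beta=\frac\gamma{2K}>1,\qquad f(s)=\operatorname{artanh}s-\beta s.$$
Admissibility says that all $f(a_i)$ are equal and that
$$\sum_if'(a_i)\xi_i^2\ge0\qquad\text{whenever }\sum_i\xi_i=0.\tag{10}$$
Define $b>0$ by $\beta=1/(1-b^2)$. Then $f'<0$ on $(-b,b)$, and $f'>0$ outside $[-b,b]$.

Suppose that a sequence of admissible points satisfies $a=s(2,\dots,2,-1,\dots,-1)+o(s)$ with $s\downarrow0$. Equating $f$ across the two groups gives $\beta-1=s^2(1+o(1))$, so $b/s\to1$. The positive coordinates exceed $b$, and hence are all equal. The coordinates that are at most $-b$ also share one value $a_-$. By (10), at most one coordinate lies in $(-b,0)$.

*Case 1: no coordinate lies in $(-b,0)$.* Since $\sum_ia_i=0$, the two values are $2s'$ and $-s'$ for some $s'\ge b$. Then
$$0=f(2s')+f(s')\ge f(2b)+f(b)=\sum_{n\ge0}\Big(\frac{2^{2n+1}+1}{2n+1}-3\Big)b^{2n+1}.$$
The first two coefficients vanish and all others are positive. This is a contradiction.

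*Case 2: one coordinate $a_0$ lies in $(-b,0)$.* On $[a_-,a_0]$, we have $f''=-2b(1+o(1))$. Since $f(a_-)=f(a_0)$, it follows that $f'(a_-)=(1+o(1))|f'(a_0)|$. At least three coordinates equal $a_-$. Let $\xi$ be $2$ at the exceptional coordinate, $-1$ at two of these, and zero elsewhere. The sum in (10) is then $4f'(a_0)+2f'(a_-)<0$, a contradiction.

Thus $(\ast)$ holds, and Appendix B.6 gives equality.

**Counting.** The listed constants increase strictly with $m$, so there are $\lfloor K/2\rfloor-\lfloor K/3\rfloor$ of them. This number is $1$ for $K=4,5,6,7,9$ and $2$ for $K=8,10,11$. For $K\ge12$ it is at least $2$, because $(K/3,K/2]$ has length at least $2$. ∎

### C.2 Proof of Theorem 6.2

Write $Q_G(z)=\sum_{i,j}M_{ij}z_i^2z_j^2$, where $M=I+2A$ and $A$ is the adjacency matrix. Since $0\le M_{ij}\le2$,
$$\nabla^2Q_G(z)[\xi]^2=4\sum_{i,j}M_{ij}\xi_i^2z_j^2+8\sum_{i,j}M_{ij}z_i\xi_iz_j\xi_j\le24|z|^2|\xi|^2.$$
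Hence $\nabla^2l_G\succeq(1-3|z|^2+3|z|^4)I\succeq\frac14I$. The minimum is $z_*=0$, with $H=I$ and $\alpha=3Q_G$. It is product-stable, and $\Gamma=1/Q_G$.

For $v\in S$, put $p_i=v_i^2$ and $\kappa=Q_G(v)$. The point $v$ is critical exactly when $(Mp)_i=\kappa$ on its support. The Hessian of $Q_G|_S$ is then
$$4\sum_i\big((Mp)_i-\kappa\big)\xi_i^2+8\sum_{i,j}M_{ij}v_i\xi_iv_j\xi_j.$$
If the support contains adjacent vertices $i$ and $j$, the tangent vector with entries $\xi_i=1/v_i$ and $\xi_j=-1/v_j$ gives the value $-16$. So a candidate has independent support $I$, and criticality means that $p_i=\kappa=1/|I|$ on $I$.

Let $n_j$ be the number of neighbors of $j$ in $I$. The Hessian becomes
$$\frac8{|I|}\sum_{i\in I}\xi_i^2+\frac4{|I|}\sum_{j\notin I}(2n_j-1)\xi_j^2.$$
This is positive definite if $I$ is maximal, and it has a negative tangent direction otherwise. Theorem 4.3 now gives the spectrum.

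The maximal independent sets of a complete multipartite graph are its parts. This realizes every nonempty finite set of positive integers. Finally, unless $\mathrm P=\mathrm{NP}$, neither the largest independent set (Zuckerman, 2007) nor the smallest maximal independent set (Halldórsson, 1993) of a $d$-vertex graph can be approximated in size within $d^{1-\kappa}$ in polynomial time, for any fixed $\kappa>0$. ∎

### C.3 Proof of Proposition 6.3

We have $\mathrm{BCE}_{1/2}(t)=\log2+t^2/8-t^4/192+O(t^6)$. Thus $z_*=0$, $H=\frac14I$ and $\alpha(v)=\frac18\sum_jv_j^4$. It follows that
$$\Gamma(v)=\frac3{8\sum_jv_j^4}\le\frac{3n}8,$$
with equality exactly when every $v_j=\pm n^{-1/2}$. The hyperplane contains such a vector if and only if an equal-sum split exists.

At such a vector, the Hessian of $\sum_jv_j^4$ on $S$ is $\frac8nI$, so the direction is stable. If there is no split, compactness gives $\max_S\Gamma<3n/8$. The equivalence follows from (5), and the partition problem is NP-complete (Karp, 1972). ∎
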